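# ON THE SIZE OF THE SET OF NONLINEAR PROJECTIONS FROM HIGH DIMENSIONAL DATA

Claude

*Autonomous unpublished manuscript*

Let $\mathbf x$ be a standardized $p$-dimensional random vector with density $f$. Hall and Li gave conditions, on the length of $\mathbf x$ and on the angle between two independent copies, under which $E(\mathbf x|\beta'\mathbf x=t)$ is nearly linear outside a set of directions $\beta$ whose measure tends to zero. We ask how small this set can be guaranteed to be, for a fixed $t$ and a fixed tolerance, when their angle condition is taken in its strongest form. The answer depends on the information $I_p=\int f^2/\phi_p$, where $\phi_p$ is the standard normal density.

Suppose that $I_p\le p^{ap}$, $0<a<1/2$, and that the angle condition holds at the rate $p^{-1-b}$, $b>0$. We show that the worst-case measure is $\exp(-p^{\gamma+o(1)})$, with $\gamma=\min(1-2a,\,1-3a+2b)$, whenever $\gamma>0$. The lower bounds come from two explicit mixtures of normal laws. If no rate is imposed on the angle, then no rate holds for the measure, even when $I_p\le p^{p/3}$. If instead $I_p$ is at most exponential in $p$, the measure is exponentially small, and with high probability every direction in a random subspace of proportional dimension is nearly linear. The upper bounds require no smoothness of $f$.

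*AMS subject classifications.* Primary 60F10; secondary 62H99.

*Key words and phrases.* Random projections, linearity condition, exceptional directions, rotational twin, Hausdorff–Young inequality.

**1. Introduction and summary of main results.** Least squares under an unknown link [Li and Duan (1989)] and sliced inverse regression [Li (1991)] both assume that the predictors have a linear regression on the unknown index. The usual defense of this assumption is the theorem of Hall and Li (1993) that, in high dimension, it is approximately true for most directions. This paper determines how much "most" can be made to mean.

For each $p$, let $\mathbf x$ be a random vector in $R^p$ with density $f$ and

$$E\mathbf x=0,\qquad \operatorname{cov}\mathbf x=I. \tag{1.1}$$

For a unit vector $\beta$, put $\Delta(\beta,t)=\|E(\mathbf x|\beta'\mathbf x=t)-t\beta\|^2$. Fix $t$ and $\varepsilon>0$, and let $\beta$ be uniform on the sphere. The measure of the *exceptional set* is

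$$\mathcal E_p=P\{\Delta(\beta,t)>\varepsilon\}. \tag{1.2}$$

Let $\theta$ be the angle between independent copies $\mathbf x_1,\mathbf x_2$ of $\mathbf x$. We work with the following conditions, in which $0<\eta=\eta_p\to0$ and $0<\sigma=\sigma_p\le1$:

$$P\{|\,\|\mathbf x\|^2/p-1|>c\}+P\{|\cos\theta|>c\}=o(p^{-1})\quad\text{for each }c>0, \tag{1.3}$$

$$pE\,|\sin\theta|^{-1}1(|\cos\theta|>1/2)\le\eta, \tag{1.4}$$

$$I_p=\int f^2/\phi_p\le\sigma^{-p}. \tag{1.5}$$

Conditions (1.3) and (1.4) amount to Hall and Li's (3.21) and (3.29), the latter for every $c<1$. They state (3.29) for some $c$, but the proof of their Lemma C.3 uses the stronger form. Their remaining condition (3.28) holds in our examples and is not needed for our upper bounds. Their Theorem 3.2 concludes that $\mathcal E_p\to0$.

The information $I_p$ comes from their Section 4, and (1.5) with $\sigma$ fixed is their condition (4.2). One may think of $\sigma$ as the resolution of the data: in our examples it is the order of the noise in each coordinate.

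Define

$$\kappa=p\min(\sigma^2,\ \sigma^3/\eta^2),\qquad L=\log(e/\sigma). \tag{1.6}$$

For small $\sigma$, with $p\sigma^2/\log p\to\infty$ and $\log(1/\eta)=O(\log p)$, Theorem 3.1 constructs distributions satisfying all these conditions for which

$$\mathcal E_p\ge(\eta+\sigma)^{C(1+\kappa)}. \tag{1.7}$$

Theorem 3.2 shows that no distribution is much worse. If $\eta L^2\to0$ and $\kappa/L^3$ is large, the conditions imply

$$\mathcal E_p\le\exp(-c\kappa/L^2). \tag{1.8}$$

In the range common to both theorems, the best possible exponent is therefore $\kappa$, up to powers of $\log(e/\sigma)$. To the same accuracy, $\kappa$ is the largest dimension of a random subspace that can be guaranteed, with high probability, to contain no exceptional direction.

The closest earlier work is that of Leeb (2013) and Steinberger and Leeb (2018). Under moment conditions and an exponential bound on marginal densities, the latter paper bounds the measure of an exceptional set by a power of $p$ no smaller than $p^{-1/6}$. Its Section 3.2 leaves tightness open and anticipates higher polynomial rates under stronger assumptions. Our Theorem 3.3 gives $e^{-cp}$ under a subset of their assumptions. We keep the tolerance and the number of indices fixed, whereas they let both vary with $p$.

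For the near normality of projections [Diaconis and Freedman (1984)], exponential bounds in weak metrics follow from concentration of measure [Bobkov (2003), Meckes (2012)]. That argument needs a Lipschitz function of $\beta$, and $\Delta(\beta,t)$ need not even be continuous. Among results on the projected density, Reeves (2017) bounds its average relative entropy, and Dann, Paouris and Pivovarov (2016) obtain small ball estimates for most projections of a bounded density. Klartag and Regev (2011) treat central sections of densities on the sphere, with a bound that gives no decay once the density is exponentially large.

1.1. *Impact on data analysis.* Hall and Li interpret their theorem by giving $\beta$ a uniform prior. The size of $\mathcal E_p$ measures how far one can depart from that prior. When $\sigma$ is fixed, their conclusion survives for every prior whose density with respect to the uniform one is at most $e^{o(p)}$. It even survives when an adversary chooses $\beta$ from a random subspace of dimension $cp$.

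At finer resolution the conclusion can be fragile. Subsection 4.1 gives a distribution satisfying all the hypotheses of their theorem for which the regression is nonlinear, with probability tending to one, as soon as three specified predictors are irrelevant.

**2. General strategy.** To cover Section 5 at the same time, we fix $k\ge1$ and replace $\beta$ by a *frame* $B$, a $p\times k$ matrix with orthonormal columns. Then $t\in R^k$, $\Delta(B,t)=\|E(\mathbf x|B'\mathbf x=t)-Bt\|^2$, and (1.4) is read with $|\sin\theta|^{-k}$.

Let $f_B$ be the density of $B'\mathbf x$ and let $m_B(t)=E(\mathbf x|B'\mathbf x=t)f_B(t)$. We use continuous versions, and set $\Delta=\infty$ if there are none or if $f_B(t)=0$. Otherwise

$$\Delta(B,t)^{1/2}=\|m_B(t)-Btf_B(t)\|/f_B(t)=\|(I-BB')m_B(t)\|/f_B(t). \tag{2.1}$$

Matrix norms are Frobenius norms, and $P_H$ is the orthogonal projection on $H$. Random subspaces are uniformly distributed. The constants $c,C$ may change from line to line; in the lemmas of this section they depend only on $k$.

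Let $G$ be a $p\times k$ matrix of independent $N(0,1/p)$ variables. We use Gaussian concentration [Ledoux (2001)] in the following form. If $F\ge0$ is $l$-Lipschitz, then

$$P\{F(G)>EF(G)+\delta\}\le e^{-p\delta^2/(2l^2)},\qquad \{EF(G)^{2q}\}^{1/(2q)}\le EF(G)+Cl\sqrt{q/p}. \tag{2.2}$$

2.1. *Three ranges of frequencies.* The coordinates of $\bar{\mathbf x}=(1,\mathbf x')'$ are orthonormal random variables. Bessel's inequality gives

$$\|E\bar{\mathbf x}h(\mathbf x)\|^2\le E|h(\mathbf x)|^2. \tag{2.3}$$

Hence $\Psi(\xi)=E\bar{\mathbf x}e^{i\xi'\mathbf x}$ has norm at most 1 and is 1-Lipschitz. Whenever the integral converges absolutely,

$$Y(B,t):=(f_B(t),m_B(t))=(2\pi)^{-k}\int_{R^k}\Psi(B\lambda)e^{-i\lambda't}\,d\lambda. \tag{2.4}$$

For the normal law these quantities are $\Psi_0(\xi)=e^{-\|\xi\|^2/2}(1,i\xi)$ and $Y_0(B,t)=\phi_k(t)(1,Bt)$.

We split (2.4) into high, low and intermediate frequencies. The first two ranges are handled by the following lemmas, proved in Appendix A. Note that $\int f^2\le I_p$.

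LEMMA 2.1. *Assume* (1.1) *and* $\int f^2\le\sigma^{-p}$. *There are constants* $c_0,C_0$ *such that, if* $V$ *is a random subspace of dimension* $d\le c_0p/L$, *then with probability at least* $1-e^{-p}$,

$$\|\Psi(\xi)\|\le\|\xi\|^{-k-1}\quad\text{for all }\xi\in V\text{ with }\|\xi\|\ge C_0\sqrt L/\sigma .$$

LEMMA 2.2. *Assume* (1.1), *that* $\|\mathbf x\|^2/p\to1$ *in probability, and that* $P\{|\cos\theta|>c\}=o(p^{-1})$ *for each* $c>0$. *Then* $E\|\Psi(G\lambda)-\Psi_0(G\lambda)\|\to0$ *for each* $\lambda\in R^k$.

2.2. *Many twins.* The exponent $\kappa$ comes from the intermediate frequencies. Hall and Li's rotational twin expresses a second moment over $\beta$ through a pair of copies of $\mathbf x$, and Leeb (2013) uses a fixed number of copies. We need a number of pairs that grows with $p$, and we add them one at a time. Put

$$S=\{x:p/2\le\|x\|^2\le3p/2\},\qquad N=\{(x_1,x_2)\in S\times S:|\cos\theta|>1/2\}.$$

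We write $E_{\mathbf x}$ for expectation over the copies of $\mathbf x$ alone.

LEMMA 2.3. *Assume* (1.1) *and* (1.4). *Let* $0\le h\le u^k$ *on* $R^k$, *with* $\int h\le1$, *and let* $Z=pE_{\mathbf x}[h(G'\mathbf x_1)h(G'\mathbf x_2)1_N]$. *For every integer* $q\ge1$,

$$(EZ^q)^{1/q}\le C\left\{\eta+\left(u^{k+2}\eta^{2/k}q/p\right)^{k/(k+2)}+u^{2k}q/p\right\}. \tag{2.5}$$

PROOF. Let $Q$ be $p$ times the law of $(\mathbf x_1,\mathbf x_2)$, restricted to $N$. On $N$ we have $|x_2'x_1|/\|x_1\|>\sqrt{p/8}$. By Chebyshev's inequality, each marginal of $Q$ is therefore at most 8 times the law of $\mathbf x$.

Fix a subspace $H$ of dimension at most $2q$. Put $y_i=x_i-P_Hx_i$ and $\alpha=\max_i\|P_Hx_i\|/\sqrt p$. For every $s>0$, (1.1) and (1.4) give

$$Q\{\alpha>s\}\le\frac{32q}{ps^2},\qquad Q\{|\sin\theta|<s\}\le\eta s^k. \tag{2.6}$$

Let $\|y_1\wedge y_2\|$ be the area of the parallelogram spanned by $y_1,y_2$. The normal vector $(G'y_1,G'y_2)$ is independent of $P_HG$. Bounding its density, or that of $G'y_1$, we get

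$$E\{h(G'x_1)h(G'x_2)\mid P_HG\}\le\min\left\{\left(\frac p{\|y_1\wedge y_2\|}\right)^k,\ \left(\frac{u\sqrt p}{\|y_1\|}\right)^k,\ u^{2k}\right\}. \tag{2.7}$$

We integrate this with respect to $Q$ over three regions.

(i) Suppose $\alpha\le|\sin\theta|/12$. Since $x_1\wedge x_2-y_1\wedge y_2=P_Hx_1\wedge x_2+y_1\wedge P_Hx_2$,

$$\|y_1\wedge y_2\|\ge p|\sin\theta|/2-3\alpha p\ge p|\sin\theta|/4.$$

By (1.4), this region contributes at most $4^k\eta$.

(ii) Suppose $|\sin\theta|/12<\alpha\le1/2$. Then $\|y_1\|^2\ge p/4$. For any $s>0$, either $|\sin\theta|<s$ or $\alpha>s/12$, so the contribution is at most $Cu^k\{\eta s^k+q/(ps^2)\}$. Taking $s^{k+2}=q/(p\eta)$ gives the middle term of (2.5).

(iii) By (2.6), the region $\alpha>1/2$ contributes at most $128u^{2k}q/p$.

Thus the $Q$-integral of (2.7) is at most the right side of (2.5), whatever $H$ is. Now write $EZ^q$ as an integral over $q$ pairs, and let $H$ be the span of the first $q-1$ pairs. Their factors depend on $G$ only through $P_HG$, so the last pair can be integrated out using the bound just obtained. Repeating this step proves (2.5). □

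Choose a smooth radial function $0\le\chi\le1$ on $R^k$ that equals 1 for $\|\lambda\|\le1$ and 0 for $\|\lambda\|\ge2$. Put $\omega(\lambda)=\chi(\lambda)-\chi(2\lambda)$. For any $p\times k$ matrix $A$, define

$$Y_u(A,t)=(2\pi)^{-k}\int\omega(\lambda/u)\Psi(A\lambda)e^{-i\lambda't}\,d\lambda .$$

Appendix B shows that pairs outside $N$ contribute little to $Y_u$, which leads to the next bound.

LEMMA 2.4. *Assume* (1.1), (1.4) *with* $\eta\le1$, *and* $P\{\mathbf x\notin S\}\le1/p$. *There is a constant* $u_*$ *such that, for all* $u\ge u_*$, *all* $t$ *and all integers* $q\ge1$,

$$\{E\|Y_u(G,t)\|^{2q}\}^{1/q}\le C\left\{u^{-2}+\eta+\left(u^{k+2}\eta^{2/k}q/p\right)^{k/(k+2)}+u^{2k}(q/p)\log u\right\}.$$

**3. Bounds on the exceptional set.** We first construct the distributions behind (1.7), and then state the matching upper bounds.

3.1. *Two designs.* Let $F$ be the span of the coordinate vectors $e_1,\dots,e_M$, and let $H$ be the span of the next $m$ coordinate vectors. Put $\nu=3\sigma$. With probability $w\le1/20$, draw $\mathbf x$ from the *rare component*

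$$\sqrt p\,(\rho e_J+sU)+\nu\mathbf z,\qquad \rho^2+s^2+\nu^2=1. \tag{3.1}$$

Here $J$ is uniform on $\{1,\dots,M\}$, $U$ is uniform on the unit sphere of $H$, $\mathbf z$ is standard normal, and the three are independent. Otherwise draw $\mathbf x$ from the *main component* $N(\mu,\Gamma)$.

The rare component has mean $\mu_1=\rho\sqrt p\,M^{-1}\sum_{j\le M}e_j$ and second moment matrix

$$\Sigma_1=(p\rho^2/M)P_F+(ps^2/m)P_H+\nu^2I.$$

We obtain (1.1) by taking

$$\mu=-\frac{w\mu_1}{1-w},\qquad \Gamma=\frac{I-w\Sigma_1}{1-w}-\mu\mu'.$$

Our parameters will satisfy

$$2wp\rho^2\le M,\qquad 2wps^2\le m. \tag{3.2}$$

Then $\|\mu\|^2\le w$ and $w\Sigma_1\le(1/2+w)I$. Consequently $0.4I\le\Gamma\le1.1I$ and $\operatorname{trace}\Gamma=p-\|\mu\|^2$.

Let $K\ge1$ be a constant, and assume that

$$\sigma\le\sigma_0,\qquad p\sigma^{2k}/\log p\to\infty,\qquad \eta\to0,\qquad \log(1/\eta)=O(\log p). \tag{3.3}$$

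*Design* I (any $k$). Take $M=1$, $w=K\nu^{2k}$, $\rho^2=1/(2wp)$ and $m=\lceil2wp\rceil$. Here $\rho\to0$.

*Design* II ($k=1$ and $\sigma\le\eta^2$). Take $M=\lceil K\nu p\rceil$, $w=M/(2p)$, $s=4K\nu/\eta$ and $m=\max(3,\lceil Ms^2\rceil)$. Here $w\to0$, $s\to0$, $\rho\to1$ and $M+m=o(p)$.

Design II explains the third power of $\sigma$ in (1.6). A fraction of order $\sigma$ of the population is divided into about $p\sigma$ clusters with orthogonal centers. In a typical projection, the term $sU$ blurs each cluster to a width of order $\sigma/\eta$, which hides it. Because the clusters are rare, (3.2) lets this blurring be supplied by only about $p\sigma(\sigma/\eta)^2$ predictors. A direction that nearly ignores those predictors brings the clusters into focus. Orthogonal clusters also appear, without this mechanism, in examples of Meckes (2012) and Reeves (2017).

LEMMA 3.1. *Assume* (3.3), *with* $\sigma_0$ *small enough in terms of* $K$ *and* $k$. *Both designs satisfy* (1.3) *and Hall and Li's* (3.28). *For large* $p$ *they satisfy* (1.1), (1.4) *and* (1.5).

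The proof is in Appendix C.

LEMMA 3.2. *In either design, let* $B$ *be a frame such that*

$$\|P_HB\|^2\le\frac{m\nu^2}{ps^2},\qquad \|P_{F+H}B\|^2\le\frac12. \tag{3.4}$$

*Let* $g$ *be the density of* $s\sqrt p\,B'U+\nu B'\mathbf z$, *and put* $g_j=g(t-\rho\sqrt p\,B'e_j)$. *Then* $g\le\nu^{-k}$, $g(y)\ge c\nu^{-k}$ *for* $\|y\|\le\nu$, *and*

$$\Delta(B,t)^{1/2}\ge\frac{w\rho\sqrt{p/2}\;M^{-1}\big(\sum_{j\le M}g_j^2\big)^{1/2}-C}{C+wM^{-1}\sum_{j\le M}g_j}, \tag{3.5}$$

*where* $c$ *and* $C$ *depend only on* $k$.

PROOF. By (3.4), $E\|s\sqrt p\,B'U\|^2\le\nu^2$. Hence $g$ is a mixture of $N(v,\nu^2I)$ densities that gives weight at least $3/4$ to $\|v\|\le2\nu$. This proves the bounds on $g$.

In the main component, the conditional mean of $\mathbf x$ is $\mu+\Gamma B(B'\Gamma B)^{-1}(t-B'\mu)$. This component therefore contributes at most $C$ to $f_B(t)$, and a vector of norm at most $C$ to $m_B(t)$.

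The rare component contributes $wM^{-1}\sum g_j$ to $f_B(t)$. Since $(I-BB')\mathbf z$ is centered and independent of $(J,U,B'\mathbf z)$, its contribution to $(I-BB')m_B(t)$ is $(I-BB')y$, where $y\in F+H$ has $j$th coordinate $w\rho\sqrt p\,g_j/M$ for $j\le M$. By (3.4), $\|(I-BB')y\|^2\ge\|y\|^2/2$. Now apply (2.1). □

3.2. *The lower bound.*

THEOREM 3.1. *Fix* $\varepsilon>0$ *and* $t\in R$. *There are* $\sigma_0>0$ *and* $C$, *depending only on* $\varepsilon$ *and* $t$, *with the following property. If* (3.3) *holds with* $k=1$, *there is a sequence of normal mixtures that satisfies* (1.3) *and, for large* $p$, (1.1), (1.4), (1.5) *and*

$$\mathcal E_p\ge(\eta+\sigma)^{C(1+\kappa)}.$$

*Moreover, with probability tending to one, a random subspace of dimension* $\lceil C(1+\kappa)\rceil$ *contains a unit vector* $\beta$ *with* $\Delta(\beta,t)>\varepsilon$.

PROOF. Use Design I for those $p$ with $\eta^2<\sigma$, and Design II for the others. In both cases $m\le C(1+\kappa)$. We choose $K$ large first, and then $\sigma_0$ small.

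*Design* I. We give this part for any $k$. Let $W$ consist of the first $n=m+1$ rows of $B$. Let $W_0$ have first row $\sqrt{2w}\,t'$ and all other rows zero. Consider the cube on which every entry of $W-W_0$ has absolute value at most $\nu/\sqrt{kp}$.

On this cube $\|W\|^2\le Cm/p\le1/2$, condition (3.4) holds, and $\|\rho\sqrt p\,B'e_1-t\|\le\nu$. By (3.5),

$$\Delta(B,t)^{1/2}\ge\frac{c\sqrt K-C}{C+K\nu^k}.$$

This exceeds $\sqrt\varepsilon$ if $K$ is large and $K\nu^k\le1$.

For a uniform frame, $W$ has density $c_*\det(I-W'W)^{(p-n-k-1)/2}$ on $\{W'W<I\}$ [Eaton (1989), Chapter 7]. This density is largest at zero. At least half its mass lies in the ball $\|W\|^2\le2nk/p$, whose volume is at most $(4\pi e/p)^{nk/2}$. Hence $c_*\ge(cp)^{nk/2}$.

On the cube, the determinant factor is at least $\exp(-p\|W\|^2)\ge e^{-Cm}$. The cube therefore has probability at least

$$(c\nu)^{nk}e^{-Cm}\ge\sigma^{C'm}. \tag{3.6}$$

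When $\eta^2<\sigma\le1/16$, we have $\sigma\ge(\eta+\sigma)^4$, and the stated bound follows.

Next let $V$ be a random subspace of dimension $d=\lceil2+2\|t\|^2\rceil m$. Then $V\cap H^\perp$ is a random subspace of $H^\perp$ of dimension $d-m\to\infty$. The projection of $e_1$ on it has squared length $(1+o_P(1))(d-m)/(p-m)$. This exceeds $2w\|t\|^2$ with probability tending to one. In that event $V\cap H^\perp$ contains a frame with $B'e_1=\sqrt{2w}\,t$, and this frame has $W=W_0$.

*Design* II. Write $\beta=\zeta/\|\zeta\|$, with $\zeta$ standard normal. Consider the event that the $m$ coordinates of $\zeta$ in $H$ all have absolute value at most $\nu/(2s)=\eta/(8K)$. It has probability at least $(c\eta/K)^m$. Condition on any such values of these coordinates. Uniformly in the values, the following statements hold with probability tending to one.

(a) Condition (3.4) holds, and $l=\rho\sqrt p/\|\zeta\|$ lies in $[1/2,2]$. This is because $M+m=o(p)$ and $\|\zeta\|^2/p\to1$ in probability.

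(b) When the line is divided into intervals of length $\nu/4$, each interval contains at most $M\nu$ of $\zeta_1,\dots,\zeta_M$. Each interval meeting $[-2|t|,2|t|]$ contains at least $c_tM\nu$ of them, where $c_t>0$ depends only on $t$. This follows from Chernoff's bounds, since $M\nu/\log p\to\infty$ and only the at most $p^2$ intervals meeting $[-p,p]$ need be considered.

Note that $\rho\sqrt p\,\beta_j=l\zeta_j$. Every $\zeta_j$ in the interval containing $t/l$ satisfies $|t-l\zeta_j|\le\nu$. Hence $\sum g_j^2\ge cM/\nu$.

The upper bound in (b) gives $\sum_j\nu^{-1}\phi_1((y-l\zeta_j)/\nu)\le CM$ for every $y$. Since $g$ is a mixture of translates of $\nu^{-1}\phi_1(\cdot/\nu)$, we get $\sum g_j\le CM$.

As $w/M=1/(2p)$, (3.5) now gives $\Delta(\beta,t)^{1/2}\ge c\sqrt K-C$, with $c,C$ not depending on $K$. For large $K$ and $p$ it follows that

$$\mathcal E_p\ge\tfrac12(c\eta/K)^m\ge(\eta+\sigma)^{2m}.$$

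Finally, a random subspace of dimension $m+1$ meets $H^\perp$ in a uniformly distributed line of $H^\perp$. This is the case in which the conditioned coordinates are all zero. □

COROLLARY 3.1. *For any* $\delta_p\to0$, *there is a sequence of distributions satisfying* (1.1), (1.3), (1.4) *with some* $\eta\to0$, *and* $I_p\le p^{p/3}$, *such that* $\mathcal E_p\ge\delta_p$ *for large* $p$.

PROOF. For $\sigma=p^{-1/3}$ we have $\kappa\le\eta^{-2}$. Let $\eta$ tend to zero slowly enough. □

3.3. *The upper bound.* The next two theorems are proved in Appendix D.

THEOREM 3.2. *Assume* (1.1), (1.3)–(1.5) *and* $\eta L^2\to0$. *Given* $\varepsilon,T>0$, *there is* $c>0$ *such that the following holds for large* $p$. *If* $V$ *is a random subspace of dimension* $d$, *where* $1\le d\le c\kappa/L^3$, *then with probability at least* $1-\exp(-c\kappa/L^2)$,

$$\Delta(\beta,t)\le\varepsilon\quad\text{for all unit vectors }\beta\in V\text{ and all }|t|\le T. \tag{3.7}$$

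The case $d=1$ is (1.8). When $\sigma$ is fixed, fewer assumptions suffice.

THEOREM 3.3. *Assume the conditions of Lemma* 2.2. *Suppose that* $\int f^2\le A^p$ *for a constant* $A$, *or that this bound holds for the density of every orthogonal projection of* $\mathbf x$ *on a hyperplane. Given* $\varepsilon,T>0$, *there is* $c>0$ *such that, for large* $p$ *and* $1\le d\le cp$, (3.7) *holds with probability at least* $1-e^{-cp}$.

Theorem 3.1 with a small fixed $\sigma$ shows that the order $p$ of this exponent cannot be improved. For polynomially small $\sigma$ and $\eta$, Theorems 3.1 and 3.2 give the following.

COROLLARY 3.2. *Let* $\sigma=p^{-a}$ *and* $\eta=p^{-b}$, *with* $0<a<1/2$ *and* $b>0$. *Put* $\gamma=\min(1-2a,\,1-3a+2b)$, *and consider sequences of distributions satisfying* (1.1) *and* (1.3)–(1.5) *for large* $p$.

(i) *If* $\gamma>0$, *every such sequence has* $\mathcal E_p\le\exp(-cp^\gamma/\log^2p)$ *for large* $p$, *and some such sequence has* $\mathcal E_p\ge\exp(-Cp^\gamma\log p)$.

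(ii) *If* $\gamma\le0$, *some such sequence has* $\mathcal E_p\ge p^{-C}$.

**4. Discussion.**

4.1. *What Design* II *shows.* Take $\sigma=p^{-2/5}$ and $\eta=p^{-1/20}$. Then $m=3$ for large $p$, and the hypotheses of Hall and Li's theorem hold. Let $\beta$ be uniform among the unit vectors whose three coordinates in $H$ vanish. The proof of Theorem 3.1 gives $\Delta(\beta,t)>\varepsilon$ with probability tending to one. Statement (b) covers every point of $[-|t|,|t|]$ at once, so the nonlinearity is not confined to one value of the index.

Normality behaves quite differently in this design. The total variation distance between the law of $\beta'\mathbf x$ and $N(0,1)$ is at most

$$w+C(\|\mu\|+|\beta'\Gamma\beta-1|)\le o(1)+C\|P_{F+H}\beta\|^2.$$

Since $M+m=o(p)$, it exceeds a fixed tolerance only on a set of measure at most $e^{-cp}$. In Corollary 3.1, then, the nonnormal directions are exponentially rare, while the measure of the nonlinear ones exceeds a prescribed null sequence.

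4.2. *The conditions of Steinberger and Leeb.* Their condition (b1)(a), for two copies of $\mathbf x$, bounds the fifth absolute moments of $(\|\mathbf x\|^2-p)/\sqrt p$ and $\mathbf x_1'\mathbf x_2/\sqrt p$. By Markov's inequality it implies (1.3). Their (b2) bounds every hyperplane marginal density by $\sqrt p\,D^{p-1}$. When these hold with constants free of $p$, Theorem 3.3 applies, and their condition (b1)(b) is not needed.

4.3. *Limitations.* The exponents in (1.7) and (1.8) differ by a power of $L$, and we have not determined the correct power. We also do not know whether $\eta L^2\to0$ can be relaxed to $\eta\to0$ in Theorem 3.2. Neither point affects the exponent $\gamma$, or the order of the exponent when $\sigma$ is fixed.

The examples concern the conditional mean itself, which varies on the scale $\sigma$. For a fixed Lipschitz link $h$, (2.3) shows that $E\mathbf xh(\beta'\mathbf x)$ is Lipschitz in $\beta$, so it concentrates exponentially under (1.1) alone.

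**5. Extension.** For $k$ indices, the exponent produced by Lemma 2.4 is

$$\kappa=p\min(\sigma^{2k},\ \sigma^{k+2}\eta^{-2/k}). \tag{5.1}$$

When $k\ge2$ and $\eta\le1$, the first term attains the minimum. The second regime in (1.6) is thus special to a single index.

THEOREM 5.1. *Fix* $k\ge2$, *read* (1.4) *with* $|\sin\theta|^{-k}$, *and put* $\kappa=p\sigma^{2k}$. *Replace unit vectors by frames, let* $t\in R^k$, *and allow constants to depend on* $k$.

(i) *Under* (3.3), *Theorem* 3.1 *holds with the lower bound* $\sigma^{C\kappa}$.

(ii) *Theorem* 3.2 *holds for* $k\le d\le c\kappa/L^{k+2}$, *with probability at least* $1-\exp(-c\kappa/L^{k+1})$.

(iii) *Theorem* 3.3 *holds for* $k\le d\le cp$.

PROOF. For (i), use Design I for every $p$; the argument leading to (3.6) and the subspace argument were given for any $k$. Parts (ii) and (iii) are included in Appendix D. □

## APPENDIX A

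**Proofs for subsection 2.1.**

PROOF OF LEMMA 2.1. Write $\hat g(\xi)=\int e^{i\xi'x}g(x)\,dx$. For $q\ge2$ and $1/q+1/q'=1$, the sharp Hausdorff–Young inequality [Beckner (1975)] gives

$$\int|\hat g|^q\le(2\pi)^p\left\{\frac{(q')^{1/q'}}{q^{1/q}}\right\}^{pq/2}\|g\|_{q'}^q\le(2\pi)^p(e/q)^{p/2}\|g\|_{q'}^q. \tag{A.1}$$

Bobkov and Chistyakov (2014) used this inequality to bound densities of sums. Here the factor $q^{-p/2}$, with $q$ nearly of order $p$, offsets the small volume of the unit ball.

Let $E|h(\mathbf x)|^2\le1$ and $q\ge4$. Then $2(q'-1)/(2-q')\le1$, and the inequalities of Hölder and Jensen give

$$\|hf\|_{q'}^{q'}=E|h(\mathbf x)|^{q'}f(\mathbf x)^{q'-1}\le\left\{Ef(\mathbf x)^{2(q'-1)/(2-q')}\right\}^{(2-q')/2}\le\left(\int f^2\right)^{q'-1}.$$

Hence $\|hf\|_{q'}^q\le\sigma^{-p}$. For $0<a\le1/e$, take $q=4+p/\log(1/a)$. By (A.1) and Markov's inequality,

$$\operatorname{vol}\{|\widehat{hf}|>a\}\le a^{-4}\left(\frac{C\sqrt{\log(1/a)}}{\sigma\sqrt p}\right)^p.$$

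Apply this to $h=v^*\bar{\mathbf x}$, where $v$ runs through a $1/2$-net of the unit sphere of $\mathbb C^{p+1}$ with at most $5^{2p+2}$ points. With a larger $C$, the same bound then holds for $\operatorname{vol}\{\|\Psi\|>2a\}$.

If $\|\Psi(l\beta)\|>3a$, then $\|\Psi\|>2a$ on the segment from $l\beta$ to $(l+a)\beta$. The unit ball has volume at least $(2/\sqrt p)^p$, and $(l+a)^p-l^p\ge al^{p-1}$. For uniform $\beta$, it follows that

$$P\{\|\Psi(l\beta)\|>3a\}\le la^{-5}\left(\frac{C\sqrt{\log(1/a)}}{\sigma l}\right)^p. \tag{A.2}$$

Write $V=OR^d$, where $O$ is a uniform $p\times d$ matrix with orthonormal columns. For $j\ge0$, put $s=2^jC_0$, $l_j=s\sqrt L/\sigma$ and $a=(2l_j)^{-k-1}/4$. The shell $l_j\le\|y\|\le2l_j$ in $R^d$ has an $a$-net with at most $(5l_j/a)^d$ points. If $\|\Psi(Oy)\|\le3a$ on the net, then $\|\Psi(Oy)\|\le4a\le\|y\|^{-k-1}$ on the shell. By (A.2), this fails with probability at most

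$$l_j^{C_1d}\left(\frac{C_1\sqrt{\log l_j}}{\sigma l_j}\right)^p.$$

We have $\log l_j\le L(2+\log s)$. If $d\le p/(4C_1L)$, the last display is at most $(2C_1s^{-3/4}\sqrt{2+\log s})^p$. For large $C_0$ this is at most $s^{-p/2}$, and the sum over $j$ is at most $e^{-p}$. □

REMARK A.1. Suppose instead that the density of every hyperplane marginal has squared integral at most $\sigma^{-(p-1)}$. Choose a random hyperplane $H$, and then choose $V$ at random inside it. For $\xi\in H$, we may replace $h(\mathbf x)$ by $E\{h(\mathbf x)|P_H\mathbf x\}$ in $Eh(\mathbf x)e^{i\xi'\mathbf x}$. The same proof, carried out in $H$, gives the lemma with $p-1$ in place of $p$.

PROOF OF LEMMA 2.2. We can write $G\lambda=l\mathbf g$, where $l=\|\lambda\|$ and $\mathbf g\sim N(0,I/p)$. Put $r=\mathbf x_1'\mathbf x_2/p$, so that $Er^2=1/p$. Define

$$v(x)=e^{-l^2\|x\|^2/(2p)},\qquad R(x)=e^{il\mathbf g'x}-v(x)(1+il\mathbf g'x).$$

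Direct calculation gives

$$E_{\mathbf g}R(\mathbf x_1)\overline{R(\mathbf x_2)}=v(\mathbf x_1)v(\mathbf x_2)(e^{l^2r}-1-l^2r).$$

On $S\times S$ we have $|r|\le\frac32|\cos\theta|$. Hence, for every $c>0$,

$$E_{\mathbf g}\|E_{\mathbf x}\bar{\mathbf x}1_SR\|^2\le C_lE(1+p|r|)r^21_{S\times S}\le C_l\left[p^{-1}+2c+4pP\{|\cos\theta|>c\}\right].$$

The left side therefore tends to zero. Next,

$$\Psi(l\mathbf g)-e^{-l^2/2}(1,il\mathbf g)=E_{\mathbf x}\bar{\mathbf x}1_SR+E_{\mathbf x}\bar{\mathbf x}h,$$

where $h=1_{S^c}e^{il\mathbf g'\mathbf x}+(1_Sv-e^{-l^2/2})(1+il\mathbf g'\mathbf x)$. By (2.3), the last term has mean squared norm at most

$$2P\{\mathbf x\notin S\}+2E(1_Sv-e^{-l^2/2})^2(1+l^2\|\mathbf x\|^2/p).$$

This tends to zero, because $\|\mathbf x\|^2/p$ has mean 1 and tends to 1 in probability, and so is uniformly integrable. Finally, $\|\mathbf g\|\to1$ in probability, and $\Psi$ and $\Psi_0$ are bounded. □

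## APPENDIX B

**Proof of Lemma 2.4.** We have $Y_u(A,t)=E\bar{\mathbf x}\psi_u(A'\mathbf x-t)$, where $\psi_u(y)=u^k\psi(uy)$ and $\psi$ is a fixed real Schwartz function. Let

$$W=E_{\mathbf x}\bar{\mathbf x}1_S\psi_u(G'\mathbf x-t).$$

By (2.3), $\|Y_u(G,t)-W\|^2\le Cu^{2k}/p$, so it suffices to bound $W$.

Put $\ell^2=16(2k+3)\log u$ and $\tau=\ell/u$. Choose $u_*\ge e$ so that $\tau\le1$ for $u\ge u_*$. Write $G=\tau G_1+\sqrt{1-\tau^2}\,G_2$, where $G_1,G_2$ are independent copies of $G$. Let $E_1$ and $\operatorname{cov}_1$ refer to $G_1$ alone. With $h_i=\psi_u(G'\mathbf x_i-t)$ and $r=\mathbf x_1'\mathbf x_2/p$,

$$E_1\|W\|^2=\|E_1W\|^2+E_{\mathbf x}\left[(1+pr)\operatorname{cov}_1(h_1,h_2)1_{S\times S}\right]. \tag{B.1}$$

The Fourier integral for $h_i$ runs over $u/2\le\|\lambda_i\|\le2u$. On that range, for $\mathbf x_i\in S$,

$$b_i:=\tau^2\|\lambda_i\|^2\|\mathbf x_i\|^2/(2p)\ge\ell^2/16.$$

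Thus $|E_1h_i|\le\int e^{-b_i}d\lambda_i\le Cu^{-k-3}$. By (2.3), $\|E_1W\|^2\le Cu^{-2}$. In the same way,

$$|\operatorname{cov}_1(h_1,h_2)|\le\iint e^{-b_1-b_2}|e^v-1|\,d\lambda_1d\lambda_2,\qquad v=\tau^2r\lambda_1'\lambda_2.$$

Here $|v|\le4\ell^2|r|$ and $|v|\le|\cos\theta|(b_1+b_2)$. When $|\cos\theta|\le1/2$, the inequality $|e^v-1|\le|v|e^{|v|}$ gives

$$|\operatorname{cov}_1(h_1,h_2)|\le Cu^{2k}\ell^2e^{-\ell^2/16}|r|\le Cu^{-2}|r|.$$

Since $E(1+p|r|)|r|\le2$, these pairs contribute at most $Cu^{-2}$ to (B.1).

On $N$, use $|1+pr|\le3p$ and $|\operatorname{cov}_1(h_1,h_2)|\le E_1|h_1h_2|+Cu^{-2}$. Since $pP(N)\le\eta\le1$, we obtain

$$E_1\|W\|^2\le Cu^{-2}+CE_1Z,$$

where $Z$ is as in Lemma 2.3 with $h=c|\psi_u(\cdot-t)|$.

By (2.3), $W$ is a $Cu^{k+1}$-Lipschitz function of $G$, and hence a $C\ell u^k$-Lipschitz function of $G_1$. By (2.2),

$$(E_1\|W\|^{2q})^{1/q}\le Cu^{-2}+CE_1Z+C\ell^2u^{2k}q/p.$$

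Take $L^q$ norms over $G_2$. Jensen's inequality gives $E(E_1Z)^q\le EZ^q$, and Lemma 2.3 completes the proof. □

## APPENDIX C

**Proof of Lemma 3.1.** Both designs satisfy (3.2), so (1.1) holds.

*Condition* (1.5). For $0<\Sigma<2I$, the information of $N(v,\Sigma)$ is

$$\det\{\Sigma(2I-\Sigma)\}^{-1/2}\exp\{v'(2I-\Sigma)^{-1}v\}.$$

For the main component this is at most $2^p$ when $p$ is large. For the rare component, given $(J,U)$, it is at most $(e/\nu)^p\le\sigma^{-p}$. Since $I_p$ is convex in $f$, (1.5) follows.

*Condition* (1.3). Call an event *negligible* if its probability decays faster than every power of $p$. Fix $c>0$. By Gaussian tail bounds, the following hold outside a negligible event:

- $|\,\|\mathbf x_i\|^2/p-1|\le c$ for $i=1,2$.
- If either copy is from the main component, then $|\cos\theta|\le c$.
- If both are rare, then $|\cos\theta-\rho^21(J_1=J_2)-s^2U_1'U_2|\le c$.

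The usual bound for spherical caps and (3.2) give

$$P\{s^2|U_1'U_2|>c\}\le2e^{-mc^2/(2s^4)}\le2e^{-c^2wp}.$$

This event is also negligible, because $wp/\log p\to\infty$.

In Design I, $\rho\to0$, so $\{|\cos\theta|>c\}$ is negligible for each $c$. In Design II, let $\mathcal A$ be the event that both copies are rare and $J_1=J_2$. Then $\{|\cos\theta|>c\}\setminus\mathcal A$ is negligible, and $P(\mathcal A)=w^2/M=w/(2p)=o(p^{-1})$. This proves (1.3).

*Negative moments.* Each component can be written as $\nu\mathbf z$ plus an independent vector. A normal measure of a ball is largest when the ball is centered at the mean [Anderson (1955)]. Apply this to $\mathbf x$, and to the projection of $\mathbf x_1$ on $\mathbf x_2^\perp$, to get

$$E(p/\|\mathbf x\|^2)^2\le C\nu^{-4},\qquad E(\|\mathbf x_1\||\sin\theta|)^{-4k}\le C(\nu^2p)^{-2k}.$$

Since $E\|\mathbf x_1\|^{4k}\le Cp^{2k}$, it follows that $E|\sin\theta|^{-2k}\le C\nu^{-2k}$.

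These bounds are polynomial in $p$. By the Cauchy–Schwarz inequality,

$$E(p/\|\mathbf x\|^2)1(\|\mathbf x\|^2\le(1-c)p)=o(p^{-1}),$$

which is Hall and Li's (3.28). For the same reason, and because $\log(1/\eta)=O(\log p)$, negligible events contribute $o(\eta)$ to (1.4). This proves (1.4) for Design I.

*Condition* (1.4) *for Design* II. It remains to consider $\mathcal A$. Let $\xi_i$ be coordinate $J_1$ of $\mathbf x_i$. Outside a negligible event, $\xi_1\ge\sqrt p/2$ and $\|\mathbf x_i\|^2\le2p$. Moreover,

$$\|\mathbf x_1\wedge\mathbf x_2\|\ge\|\xi_1P_H\mathbf x_2-\xi_2P_H\mathbf x_1\|=|\xi_1|s\sqrt p\,\|U_2-v\|,$$

where $v$ is independent of $U_2$. Hence $|\sin\theta|\ge s\|U_2-v\|/4$.

The distance $\|U_2-v\|$ is at least the sine of the angle between $U_2$ and $v$. Since $m\ge3$,

$$E\|U_2-v\|^{-1}\le\frac{\int_0^\pi\sin^{m-3}\varphi\,d\varphi}{\int_0^\pi\sin^{m-2}\varphi\,d\varphi}\le\frac\pi2.$$

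For large $p$ we have $w\le K\nu$. The left side of (1.4) is then at most $\pi w/s+o(\eta)\le\pi\eta/4+o(\eta)\le\eta$. □

## APPENDIX D

**Proofs for subsection 3.3.** We treat any fixed $k$, with $\kappa$ given by (5.1). Constants may now depend on $k,\varepsilon,T$, except that $C_k$ depends only on $k$.

PROOF OF THEOREMS 3.2 AND 5.1(ii). By (2.1), there is $0<\delta<1$ such that $\|Y(B,t)-Y_0(B,t)\|\le5\delta$ and $\|t\|\le T$ imply $\Delta(B,t)\le\varepsilon$.

Let $u_0\ge u_*$ be a large constant. Let $\Lambda$ be the smallest of $u_0,2u_0,4u_0,\dots$ that is at least $C_0\sqrt L/\sigma$. Then $\Lambda\le C\sqrt L/\sigma$ and $\log\Lambda\le CL$. Define $D=D_1+D_2$, where

$$D_1(A)=\int_{\|\lambda\|\le2u_0}\|\Psi(A\lambda)-\Psi_0(A\lambda)\|\,d\lambda,\qquad D_2(A,t)=\sum_{u=2u_0,4u_0,\dots,\Lambda}\|Y_u(A,t)\|.$$

Observe that $\chi(\lambda/u_0)+\sum_u\omega(\lambda/u)=\chi(\lambda/\Lambda)$. On the event of Lemma 2.1, the integral (2.4) converges absolutely for every frame $B$ in $V$, and

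$$\|Y(B,t)-Y_0(B,t)\|\le D(B,t)+C_k/u_0\le D(B,t)+\delta. \tag{D.1}$$

It remains to show that $D\le4\delta$ for all these frames and all $\|t\|\le T$.

*Step* 1: *a Gaussian matrix.* The function $D_1$ is $C$-Lipschitz, and $ED_1(G)\to0$ by Lemma 2.2 and dominated convergence. By (2.2), $P\{D_1(G)>\delta\}\le e^{-c_1p}$ for large $p$.

By Lemma 2.4 and Minkowski's inequality, the $L^{2q}$ norm of $D_2(G,t)$ is at most

$$C_k\left\{u_0^{-1}+\sqrt\eta\log\Lambda+\left(\Lambda^{k+2}\eta^{2/k}q/p\right)^{k/(2k+4)}+\left(\Lambda^{2k}(q/p)\log\Lambda\right)^{1/2}\right\}.$$

Put $n=\kappa/L^{k+1}\le p$ and $q=\lfloor c_2n\rfloor$, where $c_2\le\min(1,c_1/2)$ is a small constant. The assumption on $d$ gives $1\le dL\le cn$. We take $c$ much smaller than $c_2$, so that $q\ge c_2n/2\ge1$.

The first term in the display is small by the choice of $u_0$. The second tends to zero because $\eta L^2\to0$. In the last two, the expressions in parentheses are at most $Cc_2$. The whole is therefore at most $\delta/e$ for large $p$. By Markov's inequality,

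$$P\{D(G,t)>2\delta\}\le2e^{-2q}\quad\text{for every }t. \tag{D.2}$$

*Step* 2: *a uniform frame.* Since $\Psi$ and $\Psi_0$ are bounded and 1-Lipschitz, $D$ is $C\Lambda^{k+1}$-Lipschitz in $(A,t)$. Hence there is a number $\zeta$, with $e^{-CL}\le\zeta\le1$, such that moving $(A,t)$ by at most $\zeta$ changes $D$ by at most $\delta$.

The Gram–Schmidt decomposition gives $G=BR$, where $B$ is a uniform frame independent of the upper triangular matrix $R$. The entries of $R$ are independent, with $pR_{jj}^2\sim\chi^2_{p-j+1}$ and $R_{ij}\sim N(0,1/p)$ for $i<j$. For large $p$, the entries of $\sqrt p(R-I)$ on and above the diagonal have densities bounded away from zero on $[-1,1]$. Thus

$$P\{\|R-I\|\le\zeta\}\ge(\zeta/C)^{k(k+1)/2}\ge e^{-CL}.$$

Since $\|G-B\|=\|R-I\|$, independence and (D.2) give

$$P\{D(B,t)>3\delta\}\le e^{CL-2q}. \tag{D.3}$$

*Step* 3: *all frames in* $V$. We use a net, as in Milman's (1971) proof of Dvoretzky's theorem. Write $V=OR^d$ as in Appendix A. The pairs $(B_0,t)$, with $B_0$ a $d\times k$ frame and $\|t\|\le T$, have a $\zeta$-net of size at most $e^{CdL}$. Each $OB_0$ is a uniform frame, so (D.3) applies at every point of the net. If $D\le3\delta$ on the net, then $D\le4\delta$ throughout.

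For small $c$ we have $d\le c_0p/L$, so Lemma 2.1 applies. The total probability of failure is at most

$$e^{-p}+e^{CdL-2q}\le e^{-n}+e^{-c_2n/2}\le e^{-cn}.$$

Together with (D.1), this proves the result. □

PROOF OF THEOREMS 3.3 AND 5.1(iii). Lemma 2.1 or Remark A.1 applies with a constant $\sigma$. In the preceding proof, take $u_0\ge C_0\sqrt L/\sigma$, and let constants depend on $A$ as well. Then $\Lambda=u_0$ and $D_2=0$, so Lemma 2.4 is not needed, and (D.2) holds with right side $e^{-c_1p}$. Steps 2 and 3 bound the probability of failure by $e^{1-p}+e^{Cd-c_1p}$. For small $c$, large $p$ and $d\le cp$, this is at most $e^{-cp}$. □
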